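# One weighted least-squares fit solves a univariate $L_1$ spline problem to within a factor linear in the degree

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the minimization of a sum of weighted $L_1$ norms of linear differential expressions over piecewise polynomials of degree less than $k$, with fixed knots and local linear equality constraints. For every such problem and every $\varepsilon>0$ there is a weight, independent of the data, for which the weighted least-squares spline attains at most $2k+1+\varepsilon$ times the optimal $L_1$ value. The knots and the measures in the objective are arbitrary. No linear method can guarantee a factor below $k+1$ on this class. More generally, for subspaces of $L_1$ spanned by bounded functions, with dimension at most $D$ and local dimension at most $d\le D$, the worst-case factor of the best linear method has exact order $\min\{d,\sqrt{d\ln(eD/d)}\}$. For $\ell_p$ problems on graphs, with $p\ne2$ and a fixed number $q\ge2$ of unknowns per vertex, a uniform factor exists precisely when the pathwidth is bounded. The weight comes from a fixed-point argument, and we give no efficient algorithm for finding it.

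**Keywords** $L_1$ spline · Weighted least squares · Projection constant · Band matrix · Pathwidth

## 1 Introduction

Take knots $a=x_0<x_1<\dots<x_n=b$, values $z_0,\dots,z_n$ and slopes $\Delta z_i=(z_{i+1}-z_i)/(x_{i+1}-x_i)$. The first-derivative-based $L_1$ spline of Lavery [14] is a $C^1$ piecewise cubic interpolant $Z$ that minimizes

$$\sum_{i=0}^{n-1}\int_{x_i}^{x_{i+1}}|Z'(x)-\Delta z_i|\,dx. \tag{1}$$

It belongs to a family of interpolating and smoothing $L_1$ splines [12–14] designed for data whose magnitude and spacing change abruptly. A classical $L_2$ spline requires one banded linear system, whereas an $L_1$ spline requires a nonsmooth convex program. Zhao, Fang and Lavery [21] approached (1) through a geometric dual, in order to exploit the chain structure of the constraints, and they called for a corresponding treatment of smoothing splines. Other work uses special algorithms [6] or sliding windows [9].

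We ask how much of the optimal $L_1$ value can be obtained with no nonlinear optimization at all. Can a fixed linear method come within a constant factor of the minimum for all data, however many knots there are and however they are spaced and weighted?

For approximation from a spline space in the norm of Lebesgue measure, the answer is known to be positive. De Boor's local functionals [4] give projections bounded in terms of the degree, and Shadrin [18] proved such a bound for the orthogonal projection. In that setting the B-spline basis is stable. Stability is lost when data sites and weights are arbitrary, or when a fitting term is combined with a penalty of arbitrary size. General theory then gives a projection of norm at most $\sqrt D$ onto a $D$-dimensional subspace of $L_1$ (the Kadec–Snobar bound; see Lewis [16] for $L_p$). This grows with the number of knots.

Uniform bounds with arbitrary weights are known for some first-order problems on graphs. Lee and Sidiropoulos [15] embed graphs of bounded pathwidth into random trees, with a distortion bound that is superexponential in the pathwidth. Fefferman and Klartag [8] showed that a reweighted harmonic extension is nearly optimal in $\ell_p$, $1<p<\infty$, on radially symmetric binary trees. See [22] for more general weighted trees.

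We prove that the chain structure alone suffices. For every problem of the form (2) below, with pieces of degree less than $k$, a single weighted $L_2$ spline is within the factor $2k+1+\varepsilon$ of the $L_1$ optimum for all data (Theorem 4.2). The model includes (1), its analogues of every degree and smoothness, and $L_1$ smoothing splines with arbitrary sites and parameters. The factor is optimal on this class up to a multiple of 2 (Theorem 5.2). The underlying result refines the $\sqrt D$ bound by means of a local dimension $d$, and has the exact order in both $d$ and $D$ (Theorems 4.1 and 5.1). For two or more unknowns per vertex, bounded pathwidth turns out to be necessary as well as sufficient, for every $p\ne2$ (Theorem 5.3).

Two earlier ideas enter the proof. Boyd and Doyle [5] bound the $\ell_1$ norm of an impulse response by twice the sum of its Hankel singular values. We obtain a version that needs no translation invariance. In graph theory, a bound on the entrywise absolute value of an orthogonal projection [19] was used in [10] to construct oblivious routings from convex combinations of electrical flows. We make a similar passage from $L_2$ to $L_1$, with a fixed-point argument that produces one weight in place of a combination.

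Sect. 2 sets up the model. Sect. 3 estimates the least-squares kernel, and Sect. 4 produces the weight. Sect. 5 contains the lower bounds, and Sect. 6 discusses what remains open.

## 2 Optimization model

Let $Z$ be a polynomial of degree less than $k$ on each interval $[x_i,x_{i+1})$, the last interval being closed. A *local constraint* is a linear equation in the coefficients of one piece or of two adjacent pieces. Smoothness, interpolation and nonperiodic boundary conditions are of this kind.

For $l=1,\dots,r$, let $\mu_l$ be a finite Borel measure on $[a,b]$, and let

$$L_lZ(x)=\sum_{j<k}c_{lj}(x)Z^{(j)}(x)$$

have bounded Borel coefficients. Given $f_l\in L_1(\mu_l)$, the problem is

$$\min\ \mathcal F(Z):=\sum_{l=1}^r\int|L_lZ-f_l|\,d\mu_l\quad\text{subject to a given system of local constraints.} \tag{2}$$

The *data* are the $f_l$ and the right-hand sides of the constraints, which we assume to be consistent. Problem (1) has $r=1$, $k=4$ and $L_1Z=Z'$. A smoothing spline has a discrete measure for the fitting term and further measures for the penalties.

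A *weight* is a measurable function bounded above and below by positive constants. Given weights $w_1,\dots,w_r$, a *weighted $L_2$ spline* is a feasible $Z$ such that

$$\sum_{l=1}^r\int(L_lZ-f_l)(L_lY)\,w_l\,d\mu_l=0\qquad\text{for all }Y\in\mathcal S_0, \tag{3}$$

where $\mathcal S_0$ is the solution space of the homogeneous constraints. For square-integrable data, these are the normal equations for minimizing $\sum_l\int|L_lZ-f_l|^2w_l\,d\mu_l$.

We shall use only one property of this model. Let $(\Omega,\mu)$ be a finite measure space with a measurable *position* $\pi:\Omega\to\mathbb R$, and let $X$ be a finite-dimensional subspace of $L_\infty(\mu)$. Denote by $X_t^-$ and $X_t^+$ the subspaces of elements of $X$ that vanish almost everywhere outside $\{\pi<t\}$ and $\{\pi>t\}$, respectively. The *local dimension* of $X$ is

$$\max_{t\in\mathbb R}\ \dim X/(X_t^-\oplus X_t^+).$$

If $\Omega$ is finite, it suffices to take $t$ in the range of $\pi$.

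For (2), let $\Omega=[a,b]\times\{1,\dots,r\}$ carry the measure $\mu_l$ on its $l$th copy of $[a,b]$. Put $\pi(x,l)=x$, $LZ=(L_lZ)_l$ and $X=L\mathcal S_0$.

**Lemma 2.1** *This space $X$ has dimension at most $kn$ and local dimension at most $k$.*

*Proof* The first statement is clear. For $t\notin[a,b]$ the quotient above is zero, so fix $t\in[a,b]$. The splines $Y\in\mathcal S_0$ whose piece on the interval containing $t$ is zero form a subspace of codimension at most $k$. Write such a spline as $Y^-+Y^+$, keeping the pieces to the left and to the right of that interval, respectively. No constraint involves pieces on both sides, so $Y^\pm\in\mathcal S_0$. Hence $LY^\pm\in X_t^\pm$. □

We return to the general setting. A *linear method* is a linear map $A:L_p(\mu)\to X$. Its *factor* is the least $\rho$ such that

$$\|f-Af\|_p\le\rho\,\min_{u\in X}\|f-u\|_p\qquad\text{for all }f.$$

If the factor is finite, then $A$ fixes $X$. It is therefore a projection, and $\rho=\|I-A\|_p$. Let $\rho_p(X)$ be the infimum of the factors of all linear methods.

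For a weight $w$, let $P_w$ be the orthogonal projection of $L_2(w\mu)$ onto $X$. If the entries of the column vector $B$ form a basis of $X$, then

$$P_wf=B^TG_w^{-1}\int Bfw\,d\mu,\qquad G_w=\int BB^Tw\,d\mu. \tag{4}$$

This formula defines $P_w$ on every $L_p(\mu)$.

**Remark 2.1** The choice $w=1$ fails already for straight lines through the origin. Take $m$ observations equal to $0$ at $x=m^{-1/2}$ and one observation equal to $1$ at $x=1$. The optimal $\ell_1$ error is at most $1$. The least-squares line is $x/2$, and its $\ell_1$ error is $(\sqrt m+1)/2$.

## 3 Derivation of a bound for the least-squares kernel

In this section and the next, $1\le d\le D$ are integers, and $X$ has local dimension at most $d$ and dimension at most $D$. Put

$$\kappa=\kappa(d,D):=\min\Big\{2d,\ \sqrt d\,\big(1+\sqrt{\ln\lceil D/d\rceil}\,\big)\Big\}. \tag{5}$$

Fix a weight $w$ and write $\nu=w\mu$ and $P=P_w$. The kernel of $P$ with respect to $\nu$ is $K(s,t)=B(s)^TG_w^{-1}B(t)$.

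We write $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_{\rm tr}$ for the Hilbert–Schmidt and trace norms of operators on $L_2(\nu)$. A *cut* is a measurable set $S$ with $\{\pi<t\}\subseteq S\subseteq\{\pi\le t\}$ for some $t$.

**Lemma 3.1** *For every cut $S$, the operator $C=1_SP1_{\Omega\setminus S}$ satisfies*

$$\|C\|_{\rm tr}\le d/2,\qquad\|C\|_{\rm HS}^2\le d/4.$$

*Proof* The subspaces $X_t^-$ and $X_t^+$ are orthogonal. Thus $P$ is the sum of the orthogonal projections onto them and a projection of rank at most $d$. The first two contribute nothing to $C$, so $C$ has rank at most $d$. Moreover, $C=\frac12 1_S(2P-I)1_{\Omega\setminus S}$, and $2P-I$ is an isometry. Every singular value of $C$ is therefore at most $1/2$. □

**Theorem 3.1** *For every weight $w$, the integral operator with kernel $|K(s,t)|$ has norm at most $\kappa$ on $L_2(w\mu)$.*

*Proof* The kernel is symmetric and nonnegative. It is therefore enough to bound

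$$J=\iint|K(s,t)|\,g(s)g(t)\,d\nu(s)\,d\nu(t)$$

for $g\ge0$ with $\int g^2d\nu=1$.

Replace $\Omega$ by $\Omega\times[0,1]$, with all functions independent of the new variable. This changes neither $J$ nor the local dimension, and it allows each level set of $\pi$ to be divided in any proportion. Given $m\ge1$, we can then choose sets

$$\emptyset=S_0\subset S_1\subset\dots\subset S_m=\Omega,\qquad\int_{S_i}g^2d\nu=i/m,$$

where $S_1,\dots,S_{m-1}$ are cuts. Put

$$\Omega_i=S_i\setminus S_{i-1},\qquad P_{ij}=1_{\Omega_i}P1_{\Omega_j},\qquad C_l=1_{S_l}P1_{\Omega\setminus S_l}.$$

Thus $C_l$ consists of the blocks $P_{ij}$ with $i\le l<j$. We apply the Cauchy–Schwarz inequality on each $\Omega_i\times\Omega_j$ and use $\sum_i\|P_{ii}\|_{\rm HS}^2\le D$. This gives

$$J\le\frac1m\sum_{i,j}\|P_{ij}\|_{\rm HS}\le\sqrt{\frac Dm}+\frac2m\sum_{i<j}\|P_{ij}\|_{\rm HS}. \tag{6}$$

We estimate the last sum in two ways.

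(a) Fix $c\in\{3,\dots,2m-1\}$ and put $l=\lfloor c/2\rfloor$. The blocks $P_{ij}$ with $i<j$ and $i+j=c$ all belong to $C_l$. They lie in distinct block rows and distinct block columns. The partial isometries in their polar decompositions therefore add up to a contraction $W$, and

$$\sum_{i<j,\ i+j=c}\|P_{ij}\|_{\rm tr}=\operatorname{tr}(W^*C_l)\le\|C_l\|_{\rm tr}\le\frac d2.$$

There are fewer than $2m$ values of $c$, and $\|\cdot\|_{\rm HS}\le\|\cdot\|_{\rm tr}$. Hence (6) gives $J\le\sqrt{D/m}+2d$. Letting $m\to\infty$ yields $J\le2d$.

(b) For $i<j$, the block $P_{ij}$ belongs to exactly $j-i$ of the operators $C_l$. Consequently,

$$\sum_{i<j}(j-i)\|P_{ij}\|_{\rm HS}^2=\sum_{l=1}^{m-1}\|C_l\|_{\rm HS}^2\le\frac{md}4.$$

Also, $\sum_{i<j}(j-i)^{-1}=m\sum_{l=2}^ml^{-1}\le m\ln m$. By (6) and the Cauchy–Schwarz inequality,

$$J\le\sqrt{D/m}+\sqrt{d\ln m}.$$

The choice $m=\lceil D/d\rceil$ gives the second bound in (5). □

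**Remark 3.1** For a convolution operator, step (a) is the estimate of Boyd and Doyle [5]. Slicing $\Omega$ according to the test function $g$ takes the place of translation invariance. This is why the bound holds for every weight.

## 4 Weighted model and $L_2$-to-$L_1$ conversion

Let $1\le p\le\infty$, let $p'$ be the conjugate exponent, and put $\theta=|1-2/p|$. We first find a weight that works on average for a given finite family of test functions.

**Lemma 4.1** *Let $u_1,\dots,u_m$ and $v_1,\dots,v_m$ be measurable functions, and let $U,V$ be weights such that, pointwise,*

$$\|(u_i)_i\|_{\ell_p}\le U,\qquad\|(v_i)_i\|_{\ell_{p'}}\le V.$$

*Then $w=V/U$ satisfies*

$$\sum_i\int v_i\,P_wu_i\,d\mu\le\kappa^\theta\int UV\,d\mu.$$

*Proof* Let $P_w$ act coordinatewise on the complex space $L_2(w\mu;\ell_s^m)$. Its norm is at most $1$ for $s=2$. For $s=1$ and $s=\infty$ it is at most $\kappa$, by the triangle inequality and Theorem 3.1. The Riesz–Thorin theorem for mixed norms [2] says that the logarithm of this norm is a convex function of $1/s$. The norm for $s=p$ is therefore at most $\kappa^\theta$.

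By the Hölder and Cauchy–Schwarz inequalities,

$$\sum_i\int v_iP_wu_i\,d\mu\le\int V\,\|(P_wu_i)_i\|_{\ell_p}\,d\mu\le\kappa^\theta\Big(\int\frac{V^2}w\,d\mu\Big)^{1/2}\Big(\int U^2w\,d\mu\Big)^{1/2}.$$

Both integrals on the right equal $\int UV\,d\mu$. □

The next lemma is the classical fixed-point argument of Nash, Gale and Nikaido. Let $\Sigma=\{\lambda\in\mathbb R^m:\lambda\ge0,\ \sum_i\lambda_i=1\}$.

**Lemma 4.2** *Let $\varphi_1,\dots,\varphi_m:\Sigma\to\mathbb R$ be continuous, and suppose that $\sum_i\lambda_i\varphi_i(\lambda)\le M$ on $\Sigma$. Then some $\lambda\in\Sigma$ satisfies $\varphi_i(\lambda)\le M$ for all $i$.*

*Proof* Put $\psi_i=\max\{\varphi_i-M,0\}$ and $\psi=\sum_i\psi_i$. By Brouwer's theorem, the map

$$\lambda\mapsto\Big(\frac{\lambda_i+\psi_i(\lambda)}{1+\psi(\lambda)}\Big)_i$$

has a fixed point in $\Sigma$. At that point, $\psi_i=\lambda_i\psi$. If $\psi>0$, then $\varphi_i>M$ whenever $\lambda_i>0$, which contradicts the hypothesis. Hence $\psi=0$. □

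**Theorem 4.1** *Let $X\subset L_\infty(\mu)$ have local dimension at most $d$ and dimension at most $D$. For every $1\le p\le\infty$ and $\varepsilon>0$ there is a weight $w$, taking finitely many values, such that*

$$\|P_w\|_{L_p(\mu)\to L_p(\mu)}\le\kappa(d,D)^{|1-2/p|}+\varepsilon.$$

*Consequently, for all $f\in L_p(\mu)$,*

$$\|f-P_wf\|_p\le\big(1+\kappa(d,D)^{|1-2/p|}+\varepsilon\big)\min_{u\in X}\|f-u\|_p. \tag{7}$$

*Proof* We may assume that $X\ne\{0\}$ and $\mu(\Omega)=1$. Fix $\delta\in(0,1)$.

We first reduce the problem to finitely many test functions. Let $\mathcal W$ be the set of weights with $\|w\|_{p'}\le2/\delta$ and $\|1/w\|_1\le2/\delta$. For $w\in\mathcal W$ and $u\in X$,

$$\|u\|_1^2\le\frac2\delta\int u^2w\,d\mu.$$

Hence $\|G_w^{-1}\|\le\Gamma$ for a constant $\Gamma$ independent of $w\in\mathcal W$.

Since $B$ is bounded, there is a finite measurable partition of $\Omega$ whose averaging operator $E$ satisfies

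$$2\|B\|_\infty\,\|B-EB\|_\infty\,\Gamma\,(2/\delta)\le\delta.$$

Call a function a *step function* if it is constant on the cells of this partition. For a step function $w\in\mathcal W$, formula (4) gives

$$EP_wEf=(EB)^TG_w^{-1}\int(EB)fw\,d\mu,$$

and therefore

$$\|P_w-EP_wE\|_p\le\delta. \tag{8}$$

The step functions form a finite-dimensional space. By compactness, there are finitely many pairs $(u_i,v_i)$ of step functions, with $\|u_i\|_p\le1$ and $\|v_i\|_{p'}\le1$, such that every linear operator $T$ on that space satisfies

$$(1-\delta)\|T\|_p\le\max_i\int v_i\,Tu_i\,d\mu. \tag{9}$$

We now choose the weight. For $\lambda\in\Sigma$, define pointwise

$$U_\lambda=\delta+\|(\lambda_i^{1/p}u_i)_i\|_{\ell_p},\qquad V_\lambda=\delta+\|(\lambda_i^{1/p'}v_i)_i\|_{\ell_{p'}},\qquad w_\lambda=V_\lambda/U_\lambda,$$

with the convention $\lambda_i^0=1$. These are step functions depending continuously on $\lambda$. They satisfy $\|U_\lambda\|_p\le1+\delta$ and $\|V_\lambda\|_{p'}\le1+\delta$, so $w_\lambda\in\mathcal W$.

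The functions $\varphi_i(\lambda)=\int v_iP_{w_\lambda}u_i\,d\mu$ are continuous. Lemma 4.1, applied to $\lambda_i^{1/p}u_i$ and $\lambda_i^{1/p'}v_i$, gives

$$\sum_i\lambda_i\varphi_i(\lambda)\le\kappa^\theta\int U_\lambda V_\lambda\,d\mu\le(1+\delta)^2\kappa^\theta.$$

By Lemma 4.2, there is a $\lambda$ for which every $\varphi_i(\lambda)$ obeys this bound. For $w=w_\lambda$, inequalities (8) and (9) give

$$\|P_w\|_p\le\frac{(1+\delta)^2}{1-\delta}\,\kappa^\theta+\delta.$$

A sufficiently small $\delta$ proves the first statement. Inequality (7) follows from $f-P_wf=(I-P_w)(f-u)$ for $u\in X$. □

**Theorem 4.2** *Fix the knots, the measures, the operators $L_l$ and the left-hand sides of the constraints in (2). For every $\varepsilon>0$ there are weights $w_1,\dots,w_r$ such that, for all consistent data, every weighted $L_2$ spline $Z_w$ satisfies*

$$\mathcal F(Z_w)\le\Big(1+\min\big\{2k,\ \sqrt k\,(1+\sqrt{\ln n}\,)\big\}+\varepsilon\Big)\min\mathcal F.$$

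*In particular, the factor is at most $2k+1+\varepsilon$.*

*Proof* By Lemma 2.1, Theorem 4.1 applies with $p=1$, $d=k$ and $D=kn$. Put $w_l=w(\cdot,l)$. If $Z_0$ is feasible, the feasible set is $Z_0+\mathcal S_0$. With $g=(f_l)_l-LZ_0$, we have $\min\mathcal F=\min_{u\in X}\|g-u\|_1$. Equation (3) says that $L(Z_w-Z_0)=P_wg$. Now use (7). □

**Remark 4.1** If the constraints prescribe the values of each piece at both of its endpoints, the codimension in Lemma 2.1 is at most $k-2$. For the analogue of (1) with pieces of degree less than $k$ and any smoothness, the factor is thus at most $2k-3+\varepsilon$.

## 5 Lower bounds for linear methods

In this section $\Omega$ has $N$ points and $\mu$ is counting measure. We use the standard trace argument for minimal projections.

**Lemma 5.1** *Let $Q$ be an orthogonal projection on $\mathbb R^N$ with kernel $X$, and let $T\ne0$ commute with $Q$. For $p\in\{1,\infty\}$,*

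$$\rho_p(X)\ge\frac{\operatorname{tr}(TQ)}{N\max_{s,t}|T_{st}|}.$$

*Proof* Since $TX\subseteq X$, every projection $A$ onto $X$ has $\operatorname{tr}(TA)=\operatorname{tr}(T|_X)$. Hence $\operatorname{tr}(T(I-A))=\operatorname{tr}(TQ)$. The absolute values of the entries of $I-A$ add up to at most $N\|I-A\|_p$. □

Our examples combine alternate levels of a Haar-type system, as in [1, 7], with Hadamard matrices, as in [20].

Fix integers $\beta\ge2$ and $h\ge0$. Order the words $s\in\{1,\dots,\beta\}^h$ lexicographically, and let $\ell(s,t)$ be the length of the common prefix of $s$ and $t$. Let $E_j$ average over the words that share their first $j$ letters, so that $E_h=I$. With $E_{-1}=0$, the differences $E_j-E_{j-1}$ are mutually orthogonal projections. Therefore

$$Q_0=\sum_{j=0}^h(-1)^{h-j}E_j=(E_h-E_{h-1})+(E_{h-2}-E_{h-3})+\cdots$$

is an orthogonal projection. Put $X_0=\ker Q_0$.

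For $M$ a power of $2$, let $H$ be the Sylvester–Hadamard matrix of order $M$, divided by $\sqrt M$. It is symmetric and orthogonal, its entries are $\pm M^{-1/2}$, and $\operatorname{tr}H\ge0$. Put

$$Q_1=\tfrac12\big(I+(2Q_0-I)\otimes H\big),\qquad X_1=\ker Q_1.$$

Again $Q_1$ is an orthogonal projection. The coordinate $(s,i)$ is given the position of the word $s$.

**Lemma 5.2** *Let $p\in\{1,\infty\}$ and $\sigma=(h+1)(1-1/\beta)^2$.*

(a) *If $h\ge1$, then $X_0$ has local dimension at most $h$, and $\rho_p(X_0)\ge\sigma$.*

(b) *$X_1$ has local dimension at most $M(h+1)$, and $\rho_p(X_1)\ge\sqrt M\,(\sigma-\frac12)$.*

*Proof* Fix a word $s$, and impose on $u\in X_1$ the $M(h+1)$ conditions

$$u(s,\cdot)=0,\qquad\sum_{t<s,\ \ell(s,t)\ge j}u(t,\cdot)=0\quad(0\le j<h).$$

Let $u^-$ agree with $u$ at positions before $s$ and vanish elsewhere. The conditions imply that each $(E_j\otimes I)u^-$, and hence $Q_1u^-$, is supported before $s$. Thus

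$$\|Q_1u^-\|_2^2=\langle Q_1u^-,u^-\rangle=\langle Q_1u^-,u\rangle=\langle u^-,Q_1u\rangle=0.$$

So $u^-$ and $u-u^-$ belong to $X_1$, and they are supported before and after $s$, respectively. This bounds the local dimension of $X_1$.

For $M=1$ we have $X_1=X_0$. Every $u\in X_0$ satisfies $u=E_{h-1}u$, so the condition with $j=h-1$ follows from $u(s)=0$. This gives the bound $h$.

Next, $Q_0(s,t)=\sum_{j\le\ell}(-1)^{h-j}\beta^{j-h}$, where $\ell=\ell(s,t)$. This number has sign $(-1)^{h-\ell}$ and modulus at least $(1-1/\beta)\beta^{\ell-h}$. For fixed $s$ and $\ell$, at least $(1-1/\beta)\beta^{h-\ell}$ words $t$ have $\ell(s,t)=\ell$.

Define $T_0(s,t)=(-1)^{h-\ell(s,t)}\beta^{-h}$. This matrix is a linear combination of the $E_j$, so it commutes with $Q_0$. Moreover,

$$\operatorname{tr}T_0=1,\qquad\operatorname{tr}(T_0Q_0)=\beta^{-h}\sum_{s,t}|Q_0(s,t)|\ge\sigma.$$

Lemma 5.1 now proves (a).

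For (b), take $T=T_0\otimes H$, which commutes with $Q_1$. Here $N\max|T_{st}|=\sqrt M$, and

$$\operatorname{tr}(TQ_1)=\tfrac12\operatorname{tr}H+\tfrac M2\big(2\operatorname{tr}(T_0Q_0)-1\big)\ge M(\sigma-\tfrac12).$$

Apply Lemma 5.1 again. □

**Theorem 5.1** *Let $p\in\{1,\infty\}$.*

(a) *For all $d\ge1$ and $\varepsilon>0$, some $X\subseteq\mathbb R^N$ with distinct positions has local dimension at most $d$ and $\rho_p(X)>d+1-\varepsilon$.*

(b) *For all $1\le d\le D$, some $X$ has local dimension at most $d$, dimension at most $D$, and $\rho_p(X)\ge\kappa(d,D)/15$.*

*Proof* For (a), take $X_0$ with $h=d$ and $\beta$ large.

For (b), take $X_1$ with $\beta=8$ and

$$h+1=\min\{d,\ 1+\lfloor\log_8(D/d)\rfloor\}.$$

Let $M$ be the largest power of $2$ not exceeding $d/(h+1)$. Then $M(h+1)\le d$ and $\dim X_1\le M8^h\le D$. Since $\sigma-\frac12\ge(h+1)/4$ and $M>d/(2(h+1))$,

$$\rho_p(X_1)\ge\tfrac16\sqrt{d(h+1)}.$$

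If $h+1=d$, then $\kappa\le2d=2\sqrt{d(h+1)}$. Otherwise $\lceil D/d\rceil\le8^{h+1}$, and

$$\kappa\le(1+\sqrt{\ln8}\,)\sqrt{d(h+1)}\le\tfrac52\sqrt{d(h+1)}.$$

In both cases $\rho_p(X_1)\ge\kappa/15$. □

Thus, for $p=1$ and $p=\infty$, Theorem 4.1 has the exact order in $d$ and $D$. We next realize the examples in (a) by splines.

**Theorem 5.2** *For all $k\ge1$ and $\varepsilon>0$ there is a problem (2) on which every linear method has factor greater than $k+1-\varepsilon$. It has $r=1$, a counting measure on finitely many points, and only the constraints $Z\in C^{k-2}$ (none if $k=1$).*

*Proof* Start with $X$ from Theorem 5.1(a), with $d=k$ and $p=1$. The inequality $\rho_1(X)>k+1-\varepsilon$ persists under small perturbations of $X$ that preserve its dimension. Indeed, if $X_j\to X$, every bounded sequence of projections onto the $X_j$ has a subsequence converging to a projection onto $X$.

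For a nonzero vector, consider the interval from its first to its last nonzero coordinate. As in trellis theory [11], choose a basis $u_1,\dots,u_D$ of $X$ whose intervals $[s_i,e_i]$ have minimal total length. The $s_i$ are distinct, and so are the $e_i$, since otherwise one elimination step would shorten an interval. It follows that $X_t^-$ is spanned by the $u_i$ with $e_i<t$, and $X_t^+$ by those with $s_i>t$. Hence every position lies in at most $k$ of the intervals.

Suppose that two intervals are nested, say $s_i<s_j\le e_j<e_i$. For a small $\eta\ne0$, replace $u_j$ by

$$u_j'=u_j+\eta\,u_i1_{\{t>e_j\}}.$$

This is a small perturbation of $X$. Then replace $u_i$ by $u_i-u_j'/\eta$, which does not change the perturbed space. The two new vectors are supported in $[s_j,e_i]$ and $[s_i,e_j]$, and we assign these intervals to them.

This operation preserves the number of intervals containing each position. It strictly increases $\sum_is_ie_i$, so after finitely many steps no intervals are nested. We can then number the basis so that both $s_i$ and $e_i$ increase. In the matrix with columns $u_i$, the nonzero entries of each row now lie in at most $k$ consecutive columns. Add zero columns if necessary to have $D\ge k$.

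Take the space of $C^{k-2}$ splines of degree less than $k$ on $D-k+1$ intervals, with B-spline basis $N_1,\dots,N_D$. On the $l$th interval, $N_l,\dots,N_{l+k-1}$ form a basis of the polynomials of degree less than $k$, and the other B-splines vanish. A row supported in columns $l,\dots,l+k-1$ therefore consists of the values on $N_1,\dots,N_D$ of a functional

$$Z\mapsto\sum_{j<k}c_jZ^{(j)}(x),$$

where $x$ is any chosen interior point of that interval. Choosing distinct points for the rows defines $L_1$ and $\mu_1$. The resulting space $L\mathcal S_0$ is the perturbed $X$. □

Finally, we determine how far the chain structure can be relaxed. Attach $q$ unknowns to each vertex of a finite graph $G$. A matrix is *supported on $G$* if each row involves only the unknowns of one vertex or of two adjacent vertices.

A *path decomposition* of $G$ is a sequence of vertex sets, called bags, such that every vertex and every edge lies in a bag, and the bags containing any given vertex are consecutive. The *pathwidth* is the least possible size of the largest bag, minus one. We use the theorem of Bienstock, Robertson, Seymour and Thomas [3]: a graph of pathwidth at least $m-1$ contains every forest on $m$ vertices as a minor.

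**Theorem 5.3** *Fix $q\ge2$ and $p\in[1,\infty]\setminus\{2\}$. For a class $\mathcal G$ of finite graphs, the following are equivalent.*

(a) *The graphs in $\mathcal G$ have bounded pathwidth.*

(b) *The ranges of all matrices supported on graphs in $\mathcal G$ admit weighted least-squares methods with uniformly bounded $\ell_p$ factors.*

(c) *These ranges admit linear methods with uniformly bounded $\ell_p$ factors.*

*Proof* Suppose that the pathwidth is at most $\tau$. Give each row, as its position, the index of a bag containing its vertices. If the unknowns of the $t$th bag vanish, the remaining unknowns split into those occurring only in earlier bags and those occurring only in later bags. The range therefore has local dimension at most $q(\tau+1)$, and Theorem 4.1 gives (b). Clearly (b) implies (c).

Assume now that (c) holds with bound $\rho$. We first show that equality constraints can be allowed. Let $F$ and $C$ be matrices supported on $G\in\mathcal G$, and put $X=F(\ker C)$. Append the rows of $RC$ to $F$, where $R$ is a large number, and apply (c) to data of the form $(f,0)$. This gives a vector $y$ of unknowns, linear in $f$, such that

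$$\|f-Fy\|_p\le\rho\operatorname{dist}(f,X),\qquad R\|Cy\|_p\le\rho\operatorname{dist}(f,X).$$

With the pseudoinverse $C^+$, the vector $y-C^+Cy$ lies in $\ker C$. For $R\ge\|FC^+\|_p$ we conclude that $\rho_p(X)\le2\rho$.

Suppose that (a) fails. For every $h$, some $G\in\mathcal G$ has the complete binary tree of height $h$ as a minor. Constraints can equate the unknowns along contracted edges, so we may work on this tree. Use two unknowns $m_v,\xi_v$ at each vertex $v$. For the children $v_+,v_-$ of $v$, impose

$$m_{v_\pm}=m_v\pm\xi_v.$$

The vector of leaf values is then $m_{\rm root}+\sum_v\xi_v\chi_v$. Here the sum is over internal vertices, and the Haar function $\chi_v$ equals $\pm1$ below $v_\pm$ and zero elsewhere.

*Case 1: $p\in\{1,\infty\}$.* Set $\xi_v=0$ at depths $h-1,h-3,\dots$, and set $m_{\rm root}=0$ if $h$ is even. The leaf values then range over $X_0$ with $\beta=2$. Lemma 5.2 gives $2\rho\ge(h+1)/4$.

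*Case 2: $1<p<\infty$.* We adapt Rosenthal's diagonal subspace of $\ell_p\oplus\ell_2$ [17]. Set $m_{\rm root}=0$ and, for a constant $c>0$, let

$$X=\Big\{\Big(\sum_v\xi_v\chi_v,\ (c\,\xi_v)_v\Big)\Big\}.$$

Each leaf has mass $2^{-h}$, and each internal vertex of depth $j$ has mass $2^{-j}$. These masses are realized by scaling the rows. There is a projection $A$ onto $X$ of norm at most $\Lambda=2\rho+1$.

For $0\le j<h$, let $r_j$ be the sum of the $\chi_v$ of depth $j$. These are Rademacher functions. Given $y,z\in\mathbb R^h$, apply $A$ to

$$\Big(\sum_jy_jr_j,\ (c\,z_{{\rm depth}(v)})_v\Big),$$

and let $\bar\xi_j$ be the mean of the resulting $\xi_v$ over depth $j$. Then $\bar\xi=Uy+Vz$ for two matrices $U,V$. The input belongs to $X$ when $y=z$, so $U+V=I$.

The $\bar\xi_j$ are the Rademacher coefficients of the first component of the output. By Khintchine's inequality and duality, $\|\bar\xi\|_2$ is at most a constant times the norm of that component. By Jensen's inequality, $c\|\bar\xi\|_p$ is at most the norm of the second component. Applying Khintchine's inequality also to the input, we obtain a constant $C_p$ with

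$$\|Uy\|_p\le C_p\Lambda c^{-1}\|y\|_2,\qquad\|Vz\|_2\le C_p\Lambda c\,\|z\|_p.$$

Put $\gamma=|1/2-1/p|$. A trace can be estimated through the diagonal entries, or by averaging $\langle e,Ue\rangle$ or $\langle e,Ve\rangle$ over all sign vectors $e$.

For $p>2$, use the diagonal entries for $U$ and the sign vectors for $V$. This gives

$$h=\operatorname{tr}U+\operatorname{tr}V\le C_p\Lambda h\,(c^{-1}+c\,h^{-\gamma}).$$

For $p<2$, exchange the two estimates to get

$$h\le C_p\Lambda h\,(c^{-1}h^{-\gamma}+c).$$

Taking $c=h^{\gamma/2}$ and $c=h^{-\gamma/2}$, respectively, yields $2C_p\Lambda\ge h^{\gamma/2}$.

In both cases a large $h$ gives a contradiction. Hence (c) implies (a). □

## 6 Concluding remarks

For the univariate problems (2), nonlinear optimization improves on a suitable classical spline by at most a factor proportional to the order $k$. The number and spacing of the knots, the data sites and the smoothing parameters do not affect this bound. Once the weight is fixed, each new data set requires only the solution of the linear system (3).

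The guarantee concerns the value of the objective. It does not say that the weighted $L_2$ spline is pointwise close to an $L_1$ spline, or that it preserves monotonicity or convexity.

Three questions remain open.

1. Can the weight be found in polynomial time? Our proof uses Brouwer's theorem. For a discrete $\ell_1$ problem, the best linear method can be found by one linear program, whose value Theorem 4.1 bounds, but that method need not be a weighted least-squares fit.
2. What is the exact worst-case factor for (2)? We have placed it between $k+1$ and $2k+1$.
3. For $1<p<\infty$, can the bound $(2d)^{|1-2/p|}$ be improved to $C_p\,d^{|1/2-1/p|}$? This would be Lewis's bound [16] with the dimension replaced by the local dimension.
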